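\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=32mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ht}[1]{H^{#1}_{\mathrm{tan}}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Maxwell's equations with controls below $H^{1/2}$]
{Optimal control of Maxwell's equations with boundary controls below $H^{1/2}$}
\author{Claude}
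\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the boundary control of the Maxwell system on a $C^{1,1}$ domain, with a cost made of the final energy and the squared $L^2(0,T;H^\theta)$ norm of the control. Bucci and Eller obtained the optimal synthesis in the energy space for $\theta=1/2$. For scalar Lipschitz coefficients we extend it to $1/3\le\theta<1/2$, where general controls produce fields of infinite energy but optimal controls do not. The exponent $1/3$ is sharp in this class: there is a layered ball in which, for every $\theta<1/3$, some optimal state with finite initial energy has infinite energy at all intermediate times. In the homogeneous non-conducting ball the synthesis holds down to $L^2$ controls. For matrix-valued Lipschitz coefficients and all $0\le\theta\le1/2$, we prove the feedback formula in the spaces of states of finite cost, and we approximate the optimal cost operator by solutions of Riccati equations with bounded gains.
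\end{abstract}

\maketitle

\section{Introduction and main result}

Let $\Omega\subset\R^3$ be a bounded domain whose boundary $\Gamma$ is of class $C^{1,1}$, with outer unit normal $\nu$. An electromagnetic field $y=(e,h)$, driven from time $s$ on by a tangential surface current $g$, solves
\begin{equation}\label{e:maxwell}
\ve e_t-\curl h+\sigma e=0,\qquad \mu h_t+\curl e=0\qquad\text{in }(s,T)\times\Omega,
\end{equation}
with the initial and boundary conditions
\begin{equation}\label{e:BC}
y(s)=y_0,\qquad \nu\times h=g\quad\text{on }(s,T)\times\Gamma .
\end{equation}
The coefficients are real symmetric matrices that depend on $x$ only. We assume that $\ve,\mu$ are Lipschitz and uniformly positive definite, and that $\sigma$ is bounded and non-negative. The energy space is $Y=L^2(\Omega,\C^6)$, with
\[
(y,z)_Y=(\ve y_1,z_1)_{L^2(\Omega)}+(\mu y_2,z_2)_{L^2(\Omega)} .
\]
Let $\Lambda^2$ be the self-adjoint operator in $L^2_{\mathrm{tan}}(\Gamma)$ defined by the form $\int_\Gamma(|\nabla_\Gamma g|^2+|g|^2)$, where $\nabla_\Gamma$ acts on Cartesian components. For $|r|\le1$, the space $\Ht{r}=\Ht{r}(\Gamma)$ carries the norm $|g|_r=\|\Lambda^rg\|_{L^2(\Gamma)}$. Our control space is
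\[
U=\Ht{\theta},\qquad 0\le\theta\le\tfrac12 ,
\]
and for a given $\alpha>0$ the cost is
\begin{equation}\label{e:cost}
J_s(g)=\alpha\int_s^T\|g(t)\|_U^2\,dt+\|y(T)\|_Y^2 ,
\end{equation}
with $J_s(g)=+\infty$ if $y(T)\notin Y$.

Bucci and Eller \cite[Theorem 1.2]{BE} solved this problem for $\theta=1/2$. They obtained an optimal state in $C([s,T],Y)$, an evolution operator on $Y$, a strongly continuous optimal cost operator $P(t)$ and a feedback formula. They also showed that $P(t)$ is a limit of solutions of Riccati equations with bounded gains. The exponent $1/2$ comes from Eller's theorem \cite[Theorem 1.4]{Eller}, recorded in \cite[Proposition 2.1]{BE}: every $g\in L^2(s,T;\Ht{1/2})$ produces a solution in $C([s,T],Y)$. This property is the \emph{admissibility} of the control operator, on which the hyperbolic theory of \cite{Flandoli} and \cite[Vol.~II]{LT} rests. Square integrable controls were treated in \cite{Lagnese,LL} under an impedance boundary condition, for which they are admissible.

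Under the boundary condition \eqref{e:BC}, admissibility fails for every $\theta<1/2$, even for constant coefficients. There is an abstract linear-quadratic theory that does not assume admissibility \cite{OS,RS}, and unbounded final-state maps are familiar from parabolic problems \cite[Vol.~I, Ch.~1]{LT}. As far as we know, these works do not decide whether the optimal field has finite energy between the initial and final times. This is the main question addressed here.

There are two obstructions. The first is the electrostatic field of the charge that $g$ deposits on $\Gamma$, which costs half a derivative. We show that it disappears along optimal trajectories: up to a regular term, the charge at any time is a Lipschitz multiple of the final charge, and the cost controls the latter. The second comes from waves that graze the boundary. For the Neumann wave equation on smooth domains they cost a third of a derivative, by a theorem of Tataru \cite{Tataru}; see also Barnett, Hassell and Tacy \cite{BHT}. We prove a Maxwell version of that estimate for scalar Lipschitz coefficients and $C^{1,1}$ boundaries. We then show that optimality removes the second obstruction in the homogeneous ball, but not in every Lipschitz medium.

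\subsection{Main results}
In Section~\ref{s:setup} we write \eqref{e:maxwell}--\eqref{e:BC} as $y'=Ay+Bg$ in a Hilbert space $V'\supset Y$. Let $\cF_s$ be the set of data $y_0\in V'$ for which some control has finite cost $J_s$, and put $\cF_T=Y$. The choice $g=0$ shows that $Y\subset\cF_s$.

\begin{problem}\label{p:problem}
For $s\in[0,T)$ and $y_0\in\cF_s$, find the minimum of \eqref{e:cost} over $g\in L^2(s,T;U)$.
\end{problem}

\begin{theorem}[Main result]\label{t:main}
Let $0\le\theta\le1/2$. If $\theta<1/2$, assume that $\sigma$ is Lipschitz.
\begin{enumerate}
\item[\bf S1.] Problem~\ref{p:problem} has a unique optimal pair $(\hat g,\hat y)\in L^2(s,T;U)\times C([s,T],V')$. The square root of the optimal cost makes $\cF_s$ a Hilbert space in which $Y$ is dense.

\item[\bf S2.] The map $\Phi(t,s)\colon y_0\mapsto\hat y(t)$ is a linear contraction from $\cF_s$ to $\cF_t$, and $\Phi(t,s)=\Phi(t,\tau)\Phi(\tau,s)$ for $s\le\tau\le t\le T$.

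\item[\bf S3.] Let $P(s)=e^{(T-s)A^*}\Phi(T,s)\in\cL(\cF_s,Y)$, with $P(T)=I$. On $Y$ this operator is self-adjoint, satisfies $0\le P(s)\le I$ and $J_s(\hat g)=(P(s)y_0,y_0)_Y$, and is strongly left-continuous in $s$.

\item[\bf S4.] With $B^*$ extended as in \eqref{e:lebesgue},
\[
\hat g(t)=-\alpha^{-1}B^*P(t)\hat y(t)\qquad\text{for a.e. }t\in(s,T).
\]

\item[\bf S5.] There are operators $P_n(t)$ of finite rank, with $B^*P_n(\cdot)\in C([0,T],\cL(Y,U))$, such that for $x,z\in\cD(A)$
\begin{equation}\label{e:DRE}
\frac{d}{dt}(P_nx,z)_Y+(P_nx,Az)_Y+(Ax,P_nz)_Y=\frac1\alpha(B^*P_nx,B^*P_nz)_U ,
\end{equation}
and $P_n(t)$ increases strongly on $Y$ to $P(t)$ for every $t\in[0,T]$.

\item[\bf S6.] The finite energy property
\begin{equation}\label{e:FE}
\hat y\in C([s,T],Y)\qquad\text{for all }s\in[0,T)\text{ and }y_0\in Y
\end{equation}
holds in each of the following cases:
\begin{enumerate}
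\item[(a)] $\ve,\mu,\sigma$ are scalar and $1/3\le\theta<1/2$;
\item[(b)] $\Omega$ is the unit ball, $\ve=\mu=1$, $\sigma=0$ and $0\le\theta<1/2$.
\end{enumerate}
In both cases $B$ is not admissible: some $g\in L^2(0,T;U)$ steers $y_0=0$ to a state $y(T)\notin Y$.

Whenever \eqref{e:FE} holds, $\Phi(t,s)\in\cL(Y)$, $P(\cdot)$ is strongly continuous on $Y$, and $P_n(\cdot)x\to P(\cdot)x$ in $C([0,T],Y)$ for all $x\in Y$. In case {\rm(a)}, $\|\Phi(t,s)\|_{\cL(Y)}$ is bounded uniformly in $s$ and $t$.

\item[\bf S7.] The exponent $1/3$ in {\rm(a)} is sharp. In the unit ball, with $\sigma=0$, there are scalar, radial, Lipschitz coefficients $\ve,\mu$ with the following property. For all $\theta\in[0,1/3)$ and $T,\alpha>0$, there is $y_0\in Y$ whose optimal state on $[0,T]$ satisfies $\hat y(t)\notin Y$ for every $t\in(0,T)$.
\end{enumerate}
\end{theorem}

Thus, in cases (a) and (b), all five conclusions of \cite[Theorem 1.2]{BE} hold in the energy space with the larger control space.

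\begin{remark}
For $\theta=1/2$, property \eqref{e:FE} follows from Eller's theorem, and the proofs of S1--S5 work with any equivalent inner product on $U$. So the theorem of \cite{BE} is recovered. As in \cite{BE}, we do not assert that $P$ itself solves \eqref{e:DRE}. We leave open whether (a) extends to matrix-valued coefficients.
\end{remark}

\subsection{An outline of the paper}
Section~\ref{s:setup} defines weak solutions and proves the trace estimate. Statements S1--S4 are proved in Section~\ref{s:OCP}, and S5 in Section~\ref{s:approx}. Section~\ref{s:isotropic} treats case (a) of S6. Section~\ref{s:ball} deals with the ball and contains case (b) and S7.

\section{Weak solutions and their boundary traces}\label{s:setup}

\subsection{The free dynamics}
On $\cD(A)=H(\curl,\Omega)\times H_0(\curl,\Omega)$ set
\[
A_0y=(\ve^{-1}\curl y_2,\,-\mu^{-1}\curl y_1),\qquad Sy=(\ve^{-1}\sigma y_1,0),\qquad A=A_0-S .
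\]
The operator $A_0$ is skew-adjoint in $Y$, and $S$ is bounded, self-adjoint and non-negative. Hence $A$ and $A^*=-A_0-S$ generate groups, which are contractive for $t\ge0$. The trace $\gamma z=z_{1,\mathrm{tan}}$ is bounded from $\cD(A)$ to $\Ht{-1/2}$.

We use a standard regularity result. Let $\kappa$ be $\ve$ or $\mu$. If $w\in H(\curl,\Omega)$, $\dv(\kappa w)\in L^2(\Omega)$, and either $\nu\cdot\kappa w=0$ or $\nu\times w=0$ on $\Gamma$, then $w\in H^1$ and
\begin{equation}\label{e:H1}
\|w\|_{H^1}\lesssim\|w\|_{L^2}+\|\curl w\|_{L^2}+\|\dv(\kappa w)\|_{L^2}.
\end{equation}
For $\kappa=I$ this is \cite[Theorems 2.9 and 2.12]{ABDG}. In general, write $w=w_0+\nabla\phi$ with $\dv w_0=0$, where $\nu\cdot w_0=0$ in the first case and $\phi\in H^1_0$ in the second. Then $w_0\in H^1$, and $\phi\in H^2$ by elliptic regularity \cite[Ch.~2]{Grisvard}.

Let $Y_0=\ker A_0$ and $Y_1=Y_0^\perp$, with orthogonal projections $\Pi_0,\Pi_1$. Testing against gradients shows that every $z\in Y_1$ satisfies
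\[
\dv(\ve z_1)=\dv(\mu z_2)=0,\qquad \nu\cdot\ve z_1=0 .
\]
So $\cD_1=\cD(A)\cap Y_1$ embeds in $H^1(\Omega,\C^6)$, and $Y_1$ has an orthonormal basis of eigenfunctions of $A_0$.

\subsection{The control operator}
Put
\[
V=H^1(\Omega,\C^3)\times H_0(\curl,\Omega)\quad\text{if }\theta<\tfrac12,\qquad V=\cD(A)\quad\text{if }\theta=\tfrac12 .
\]
The group $e^{tA^*}$ is strongly continuous on $V$. For $\theta<1/2$ this holds because $V=(V\cap Y_0)\oplus\cD_1$, the group $e^{tA_0}$ is strongly continuous on both summands, and $S\in\cL(V)$. By duality, $e^{tA}$ extends to the antidual $V'\supset Y$.

Set $B^*=\Lambda^{-2\theta}\gamma$. This operator is bounded from $V$ to $U$ and from $\cD(A)$ to $\Ht{-1/2}$, and $(g,B^*v)_U=(g,\gamma v)_\Gamma$ for $v\in V$. Let $B\in\cL(U,V')$ be its adjoint. By Green's formula, a regular solution of \eqref{e:maxwell}--\eqref{e:BC} satisfies
\begin{equation}\label{e:weak}
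\langle y(t),v\rangle=\langle e^{(t-s)A}y_0,v\rangle+\int_s^t\big(g(r),\gamma e^{(t-r)A^*}v\big)_\Gamma\,dr,\qquad v\in V .
\end{equation}
For $y_0\in V'$ and $g\in L^2(s,T;U)$ we take \eqref{e:weak} as the definition of $y\in C([s,T],V')$. It is the mild solution of $y'=Ay+Bg$, and for $\theta=1/2$ it is the solution used in \cite{BE}.

In S4, $B^*$ stands for the Lebesgue extension in the sense of Weiss \cite{Weiss}:
\begin{equation}\label{e:lebesgue}
B^*x=\lim_{\delta\downarrow0}B^*\,\frac1\delta\int_0^\delta e^{rA^*}x\,dr ,
\end{equation}
defined for those $x\in Y$ for which the limit exists in $\Ht{-1/2}$.

\subsection{A direct inequality on $Y_1$}
A \emph{cluster at $\tau\in\R$} is a linear combination of eigenfunctions of $A_0$ in $Y_1$ whose eigenvalues $i\omega$ satisfy $|\omega-\tau|\le1$.

\begin{proposition}\label{p:trace}
Let $\ve,\mu$ be scalar. Then $|\gamma z|_{-1/3}\lesssim\|z\|_Y$ for all clusters $z$, uniformly in $\tau$. Moreover,
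\begin{equation}\label{e:direct}
\int_0^T|\gamma e^{-tA_0}v|_{-1/3}^2\,dt\lesssim\|v\|_Y^2,\qquad v\in\cD_1 .
\end{equation}
\end{proposition}

The scalar counterpart of the weighted bound \eqref{e:weighted} below is in \cite{Tataru,BHT}. The combination of a Rellich-type identity with a boundary layer of width $\tau^{-2/3}$ is also used in \cite{BHT}.

\begin{proof}
By \eqref{e:H1} and complex conjugation, we may assume that $\tau$ is large and positive. Let $z=(e,h)$ be a cluster with $\|z\|_Y=1$. Then $f=(A_0-i\tau)z$ is a cluster with $\|f\|_Y\le1$. Both $z$ and $f$ are $O(\tau)$ in $H^1(\Omega)$, so their traces are $O(\tau)$ in $H^{1/2}(\Gamma)$ and $O(\tau^{1/2})$ in $L^2(\Gamma)$.

Put $N=\sqrt{\ve\mu}$, $E=(\ve/\mu)^{1/4}e$ and $H=(\mu/\ve)^{1/4}h$. Almost everywhere in $\Omega$,
\begin{equation}\label{e:EH}
|\curl H-i\tau NE|+|\curl E+i\tau NH|+|\dv E|+|\dv H|\lesssim|z|+|f| .
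\end{equation}
On $\Gamma$ we have $E\cdot\nu=0$ and $\nu\times H=0$.

\smallskip\noindent{\bf a.} \emph{The Rellich identity.}
Extend $\nu$ to a Lipschitz field on $\overline\Omega$. For real $w$ one has $\curl w\times w+w\dv w=\dv(w\otimes w-\frac12|w|^2I)$. Hence, for complex $w\in H^1$,
\[
\Re\int_\Omega(\curl w\times\bar w+\bar w\dv w)\cdot\nu=\int_\Gamma\Big(|w\cdot\nu|^2-\frac12|w|^2\Big)+O(\|w\|^2_{L^2(\Omega)}).
\]
Add these identities for $w=E$ and $w=H$. The term $i\tau N(E\times\bar H+\bar E\times H)$ is purely imaginary, so
\begin{equation}\label{e:rellich}
\int_\Gamma\big(|E|^2-|H\cdot\nu|^2\big)=O(1).
\end{equation}
Since $\curl_\Gamma e=\nu\cdot\curl e=-\mu\,\nu\cdot(i\tau h+f_2)$, we also have
\begin{equation}\label{e:normal}
\tau^{-1}N^{-2}\curl_\Gamma E=-iN^{-1}H\cdot\nu+O(\tau^{-1/2})\qquad\text{in }L^2(\Gamma).
\end{equation}

Take a real orthonormal basis $\{\phi_j\}$ of $L^2(\Gamma,N^2dS)$ with $-\Delta_\Gamma\phi_j=\lambda_j^2N^2\phi_j$. All sums below run over $\lambda_j>0$. The fields $\lambda_j^{-1}\nabla_\Gamma\phi_j$ and $X_j=\lambda_j^{-1}\nu\times\nabla_\Gamma\phi_j$ form an orthonormal system in $L^2_{\mathrm{tan}}(\Gamma)$, and for tangential $a$
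\begin{equation}\label{e:curl}
\int_\Gamma\phi_j\curl_\Gamma a=-\lambda_j\int_\Gamma a\cdot X_j .
\end{equation}
Write $E|_\Gamma=E^\perp+\sum E_jX_j$, with $E^\perp$ orthogonal to all $X_j$. Parseval's identity and \eqref{e:rellich}--\eqref{e:curl} give
\begin{equation}\label{e:rellich2}
|E^\perp|_0^2+\sum\big(1-\lambda_j^2/\tau^2\big)|E_j|^2=O(1).
\end{equation}
As $N^{-1}H\cdot\nu$ is $O(\tau)$ in $H^{1/2}(\Gamma)$, formula \eqref{e:normal} also gives
\begin{equation}\label{e:high}
\sum_{\lambda_j>\tau^2}(\lambda_j^2/\tau^2)|E_j|^2\lesssim1 .
\end{equation}

\smallskip\noindent{\bf b.} \emph{Equations in a collar.}
For small $r_0$, the map $\Psi(x,r)=x-r\nu(x)/N(x)$ is bi-Lipschitz from $\Gamma\times(0,r_0)$ onto a collar in $\Omega$. Regard $E,H$ as one-forms and write
\[
\Psi^*E=a+a_0\,dr,\qquad \Psi^*H=b+b_0\,dr,
\]
with $a,b$ tangential. The pull-back commutes with the exterior derivative. Moreover $\partial_r\Psi=-\nu/N$, and $D_x\Psi$ differs from the inclusion of the tangent plane by $O(r)$. Therefore \eqref{e:EH} yields
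\begin{gather*}
\partial_rb-\nabla_\Gamma b_0=i\tau\,\nu\times a+F_1,\qquad
\partial_ra-\nabla_\Gamma a_0=-i\tau\,\nu\times b+F_2,\\
\curl_\Gamma a=i\tau N^2b_0+F_3 .
\end{gather*}
Here $N$ is evaluated on $\Gamma$, and $F_k/(1+\tau r)=O(1)$ in $L^2(\Gamma\times(0,r_0))$. Define
\[
u_j(r)=\int_\Gamma a\cdot X_j,\qquad v_j(r)=\lambda_j^{-1}\int_\Gamma b\cdot\nabla_\Gamma\phi_j,\qquad w_j(r)=\int_\Gamma N^2b_0\phi_j .
\]
Testing the three equations with $\lambda_j^{-1}\nabla_\Gamma\phi_j$, $X_j$ and $\phi_j$, respectively, we get
\[
v_j'-\lambda_jw_j=-i\tau u_j+F_{1j},\qquad u_j'=-i\tau v_j+F_{2j},\qquad -\lambda_ju_j=i\tau w_j+F_{3j},
\]
with $u_j(0)=E_j$ and $v_j(0)=0$. By Bessel's inequality, the numbers
\[
M_j^2=\|u_j\|_{L^2(0,r_0)}^2+\sum_{k=1}^3\|F_{kj}/(1+\tau r)\|_{L^2(0,r_0)}^2
\]
satisfy $\sum M_j^2\lesssim1$. Eliminating $w_j$ gives $i\tau v_j'=(\tau^2-\lambda_j^2)u_j+i\tau F_{1j}-\lambda_jF_{3j}$. If $\chi$ is smooth and vanishes near $r_0$, integration by parts in $\int u_j'\chi'$ then gives
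\begin{equation}\label{e:test}
-E_j\chi'(0)=\int_0^{r_0}\Big[u_j\big(\chi''+(\tau^2-\lambda_j^2)\chi\big)+(i\tau F_{1j}-\lambda_jF_{3j})\chi+F_{2j}\chi'\Big]dr .
\end{equation}

\smallskip\noindent{\bf c.} \emph{Two test functions.}
Let $\delta=\tau^{-2/3}$. If $|\lambda_j^2-\tau^2|\le\delta^{-2}$, take $\chi(r)=\delta\chi_0(r/\delta)$, where $\chi_0$ is fixed, $\chi_0'(0)=1$, and $\chi_0=0$ on $[1,\infty)$. Then
\begin{equation}\label{e:glancing}
|E_j|\lesssim\big[\delta^{-1/2}+(1+\tau\delta)(\tau\delta^{3/2}+\delta^{1/2})\big]M_j\lesssim\tau^{1/3}M_j .
\end{equation}
If $\kappa^2:=\lambda_j^2-\tau^2>\delta^{-2}$ and $\lambda_j\le\tau^2$, take $\chi=\kappa^{-1}e^{-\kappa r}\chi_1(r)$, where $\chi_1$ is a fixed cutoff equal to $1$ near $0$. Then
\[
|E_j|\lesssim\big[e^{-c\kappa}+\lambda_j\kappa^{-3/2}(1+\tau/\kappa)\big]M_j\lesssim\lambda_j^2\kappa^{-5/2}M_j .
\]
The factor $\lambda_j^4\tau^{-2}\kappa^{-3}$ is $O(\tau^2/\kappa^3)$ for $\kappa\le\tau$ and $O(\kappa/\tau^2)$ for $\kappa\ge\tau$. It is bounded in both ranges, so
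\begin{equation}\label{e:elliptic}
(\lambda_j^2/\tau^2-1)|E_j|^2\lesssim M_j^2 .
\end{equation}
By \eqref{e:high}, \eqref{e:glancing} and \eqref{e:elliptic}, the negative terms in \eqref{e:rellich2} have a bounded sum. Hence so do the positive ones. Using \eqref{e:glancing} again, we obtain
\begin{equation}\label{e:weighted}
|E^\perp|_0^2+\sum\big(|1-\lambda_j^2/\tau^2|+\tau^{-2/3}\big)|E_j|^2\lesssim1 .
\end{equation}
Considering $\lambda_j\le\tau/2$ and $\lambda_j>\tau/2$ separately, we deduce $\sum\lambda_j^{-2/3}|E_j|^2\lesssim1$. On the other hand, $\sum\lambda_j^{2/3}|(g,X_j)_\Gamma|^2\lesssim|g|_{1/3}^2$, by interpolation between Bessel's inequality and the $H^1$ bound given by \eqref{e:curl}. Thus $|E|_{-1/3}\lesssim1$. Since Lipschitz functions are multipliers of $\Ht{-1/3}$, the cluster estimate follows.

\smallskip\noindent{\bf d.} \emph{Proof of \eqref{e:direct}.}
By density, we may assume that $v=\sum_kv_k$ is a finite orthogonal sum of clusters at the integers $k$. Choose $\chi\in L^2(\R)$ with $|\chi|\ge1$ on $[0,T]$ and with Fourier transform supported in $[-1,1]$. The Fourier supports of the functions $\chi(t)\gamma e^{-tA_0}v_k$ have bounded overlap. So the left side of \eqref{e:direct} is at most a constant times
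\[
\sum_k\int_\R|\chi(t)|^2|\gamma e^{-tA_0}v_k|_{-1/3}^2\,dt\lesssim\sum_k\|v_k\|_Y^2 .\qedhere
\]
\end{proof}

\section{The optimal control problem for $0\le\theta\le1/2$}\label{s:OCP}

Here we prove S1--S4. The argument is a version, for unbounded quadratic forms, of Flandoli's approach through the dual Riccati equation \cite{Flandoli}.

\subsection{The open-loop solution}
For $v\in V$ define $K_sv\in L^2(s,T;U)$ by $(K_sv)(t)=B^*e^{(T-t)A^*}v$. For $s\le t_1<t_2\le T$,
\begin{equation}\label{e:average}
\int_{t_1}^{t_2}K_sv\,dt=B^*\int_{t_1}^{t_2}e^{(T-t)A^*}v\,dt .
\end{equation}
The right side is continuous in $v$ from $Y$ to $\Ht{-1/2}$. Hence $K_s$ is closable in $Y$. We keep the name $K_s$ for the closure and denote its domain by $Z_s$. Formula \eqref{e:average} remains valid on $Z_s$, which is a Hilbert space for
\[
q_s(p,v)=(p,v)_Y+\alpha^{-1}(K_sp,K_sv)_{L^2(s,T;U)} .
\]
For $s\le t$ we have dense continuous inclusions $V\subset Z_s\subset Z_t\subset Z_T=Y$, and $K_tp$ is the restriction of $K_sp$. Thus $Y\subset Z_s'\subset V'$, with $Y$ dense in $Z_s'$. Let $R_s\colon Z_s'\to Z_s$ be the Riesz map, defined by $q_s(R_s\xi,v)=\langle\xi,v\rangle$.

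\begin{proposition}\label{p:open}
Let $y_0\in V'$ and $\xi=e^{(T-s)A}y_0$. Then $y_0\in\cF_s$ if and only if $\xi\in Z_s'$. In that case $p=R_s\xi$ is the only element of $Z_s$ for which the control $-\alpha^{-1}K_sp$ steers $y_0$ to $p$. This control is the unique minimizer $\hat g$, and $J_s(\hat g)=q_s(p,p)=\|\xi\|_{Z_s'}^2$.
\end{proposition}

\begin{proof}
By \eqref{e:weak},
\begin{equation}\label{e:final}
\langle y(T),v\rangle=\langle\xi,v\rangle+(g,K_sv),\qquad v\in V .
\end{equation}
If $y(T)\in Y$, this shows that $\xi\in Z_s'$, and the identity extends to $v\in Z_s$.

Conversely, let $\xi\in Z_s'$, $p\in Z_s$ and $\hat g=-\alpha^{-1}K_sp$. By \eqref{e:final}, the final state equals $p$ exactly when $p=R_s\xi$. The cost is then $q_s(p,p)$. For any other control $g$ of finite cost, \eqref{e:final} with $v=p$ gives $(y(T)-p,p)_Y+\alpha(g-\hat g,\hat g)=0$. Hence
\[
J_s(g)=J_s(\hat g)+\alpha\|g-\hat g\|^2+\|y(T)-p\|_Y^2 .\qedhere
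\]
\end{proof}

This proves S1.

\subsection{The evolution map and the feedback formula}
For $s\le t\le T$ and $v\in V$, formula \eqref{e:weak} gives
\[
\langle e^{(T-t)A}\hat y(t),v\rangle=(p,v)_Y-(\hat g,K_tv)_{L^2(t,T;U)}=q_t(p,v).
\]
Therefore $\hat y(t)\in\cF_t$ and
\begin{equation}\label{e:samep}
R_te^{(T-t)A}\hat y(t)=p .
\end{equation}
So the problem that starts from $\hat y(t)$ at time $t$ has the same $p$, and its optimal control is the restriction of $\hat g$. Its optimal cost is $q_t(p,p)\le q_s(p,p)$. This proves S2.

By Proposition~\ref{p:open},
\begin{equation}\label{e:P}
P(s)=e^{(T-s)A^*}R_se^{(T-s)A}.
\end{equation}
On $Y$ the operator $R_s$ is self-adjoint, $0\le R_s\le I$, and
\[
(R_s\xi,\xi)_Y=\|\xi\|_{Z_s'}^2=\sup_{v\in V}\big[2\Re(\xi,v)_Y-q_s(v,v)\big].
\]
As a function of $s$, the supremum is non-decreasing and lower semicontinuous, hence left-continuous. Now use the inequality
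\begin{equation}\label{e:positive}
\|Qx\|_Y^2\le(Qx,x)_Y\qquad\text{for }0\le Q\le I
\end{equation}
with $Q=R_s-R_{s'}$, $s'<s$. It shows that $R_s$ is strongly left-continuous, and S3 follows.

By \eqref{e:samep} and \eqref{e:P}, $P(t)\hat y(t)=e^{(T-t)A^*}p$. So \eqref{e:average} gives
\[
B^*\,\frac1\delta\int_0^\delta e^{rA^*}P(t)\hat y(t)\,dr=\frac1\delta\int_{t-\delta}^tK_sp\,dr=-\frac\alpha\delta\int_{t-\delta}^t\hat g\,dr .
\]
At each Lebesgue point of $\hat g$, this tends to $-\alpha\hat g(t)$ in $U$. This proves S4.

\section{Approximation of $P(t)$ by Riccati equations with bounded gains}\label{s:approx}

Choose increasing finite-dimensional subspaces $V_n\subset V$ whose union is dense in $V$. For $\xi\in Y$, define $R_{n,t}\xi\in V_n$ by
\begin{equation}\label{e:galerkin}
q_t(R_{n,t}\xi,v)=(\xi,v)_Y,\qquad v\in V_n ,
\end{equation}
and put $P_n(t)=e^{(T-t)A^*}R_{n,t}e^{(T-t)A}$. Note that $P_n(T)$ is the orthogonal projection of $Y$ onto $V_n$.

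\begin{proof}[Proof of S5]
The matrix of $q_t$ on $V_n$ is positive definite and of class $C^1$ in $t$. In particular $B^*P_n(\cdot)\in C([0,T],\cL(Y,U))$. Differentiate \eqref{e:galerkin} in $t$ and then take $v=R_{n,t}\eta$. The result is
\[
\frac d{dt}(R_{n,t}\xi,\eta)_Y=\frac1\alpha\big(B^*e^{(T-t)A^*}R_{n,t}\xi,\,B^*e^{(T-t)A^*}R_{n,t}\eta\big)_U ,
\]
and \eqref{e:DRE} follows by the product rule. Finally, $R_{n,t}\xi$ is the $q_t$-orthogonal projection of $R_t\xi$ onto $V_n$, and $\bigcup V_n$ is dense in $Z_t$. Hence $R_{n,t}$ increases strongly to $R_t$.
\end{proof}

\begin{proposition}\label{p:consequences}
If \eqref{e:FE} holds, then $\Phi(t,s)\in\cL(Y)$, $P(\cdot)$ is strongly continuous, and $P_n(\cdot)x\to P(\cdot)x$ in $C([0,T],Y)$ for all $x\in Y$.
\end{proposition}

\begin{proof}
Since $\Phi(t,s)\in\cL(Y,V')$, the first claim follows from the closed graph theorem. Let $\xi\in Y$ and $y_0=e^{-(T-s)A}\xi$. By \eqref{e:samep},
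\[
\|R_t\xi-R_s\xi\|_Y=\big\|R_t\big(\xi-e^{(T-t)A}\hat y(t)\big)\big\|_Y\longrightarrow0\qquad\text{as }t\downarrow s .
\]
Together with S3, this proves the second claim. The third follows from Dini's theorem, applied to $((P(t)-P_n(t))x,x)_Y$, and from \eqref{e:positive}.
\end{proof}

\section{The optimal state in the case of scalar coefficients}\label{s:isotropic}

In this section $\ve,\mu,\sigma$ are scalar and Lipschitz, $0\le\theta<1/2$, and $m=\sigma/\ve$. For $a\in L^2_{\mathrm{tan}}(\Gamma)$ define $\cE a\in V'$ by
\[
\langle\cE a,v\rangle=(a,\gamma\Pi_0v)_\Gamma .
\]
This is the static field left by a time-integrated current $a$. Let $\cX=\{a:\cE a\in Y\}$, with norm $|a|_0+\|\cE a\|_Y$. Since $\gamma\Pi_0\in\cL(Y,\Ht{-1/2})$, the space $\Ht{1/2}$ embeds in $\cX$.

\subsection{Separation of the static field}

\begin{lemma}\label{l:comm}
Let $\psi$ be a real Lipschitz function on $\overline\Omega$, and let $M_\psi z=(\psi z_1,0)$. The following operators are bounded, with norms $\lesssim\|\psi\|_{W^{1,\infty}}$:
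\[
[\Pi_0,M_\psi]\colon Y\to V,\qquad \psi\colon\cX\to\cX,\qquad[\Lambda^{-2\theta},\psi]\colon\Ht{-1/2}\to\Ht{1/2}.
\]
\end{lemma}

\begin{proof}
The projections $\Pi_0,\Pi_1$ act componentwise. Call $\pi_0,\pi_1$ their actions on the first component. Then $[\Pi_0,M_\psi]z=(w,0)$, where
\[
w=\pi_0(\psi z_1)-\psi\pi_0z_1=\psi\pi_1z_1-\pi_1(\psi z_1).
\]
The first expression gives $\curl w=-\nabla\psi\times\pi_0z_1$. The second gives $\dv(\ve w)=\ve\nabla\psi\cdot\pi_1z_1$ and $\nu\cdot\ve w=0$. So the first claim follows from \eqref{e:H1}. The second claim then follows from
\[
\langle\cE(\psi a),v\rangle=\langle\cE a,M_\psi v\rangle-(a,\gamma[\Pi_0,M_\psi]v)_\Gamma .
\]
The third is trivial for $\theta=0$. For $\theta>0$ we use $\Lambda^{-2\theta}=c_\theta\int_0^\infty\lambda^{-\theta}(\lambda+\Lambda^2)^{-1}d\lambda$. Let $F=(\lambda+\Lambda^2)^{-1}f$ and $G=(\lambda+\Lambda^2)^{-1}g$. By the Leibniz rule and the spectral theorem,
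\begin{align*}
\big|([(\lambda+\Lambda^2)^{-1},\psi]f,g)_\Gamma\big|&=\big|(\nabla_\Gamma F,\nabla_\Gamma(\psi G))_\Gamma-(\nabla_\Gamma(\psi F),\nabla_\Gamma G)_\Gamma\big|\\
&\lesssim\|\psi\|_{W^{1,\infty}}\big(|F|_1|G|_0+|F|_0|G|_1\big)\\
&\lesssim\|\psi\|_{W^{1,\infty}}(1+\lambda)^{-1}|f|_{-1/2}|g|_{-1/2}.
\end{align*}
This is integrable against $\lambda^{-\theta}d\lambda$.
\end{proof}

\begin{lemma}\label{l:split}
For $v\in V$ one has $\gamma e^{tA^*}v=e^{-tm}\gamma\Pi_0v+\rho_v(t)$, where
\begin{equation}\label{e:rho}
\|\rho_v\|_{L^2(0,T;\Ht{-1/3})}+\sup_{0\le t\le T}\Big|\int_0^t\rho_v\,dr\Big|_{1/2}\lesssim\|v\|_Y .
\end{equation}
\end{lemma}

\begin{proof}
Let $z(t)=e^{tA^*}v$, and note that $S=M_m$. We have
\[
(\Pi_0z)'=-S\Pi_0z-[\Pi_0,S]z,\qquad(\Pi_1z)'=-A_0\Pi_1z-\Pi_1Sz .
\]
By the first equation and Lemma~\ref{l:comm}, $\Pi_0z(t)-e^{-tS}\Pi_0v$ is $O(\|v\|_Y)$ in $C([0,T],V)$. Its trace therefore obeys both bounds in \eqref{e:rho}. The rest of $\rho_v$ is $\gamma\Pi_1z$. It obeys the first bound by \eqref{e:direct}, Duhamel's formula and Minkowski's inequality. Integrating the second equation shows that $\int_0^t\Pi_1z$ is $O(\|v\|_Y)$ in $\cD_1\subset H^1$, which gives the second bound.
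\end{proof}

Let $y_0\in Y$, and extend $g$ by zero outside $(s,T)$. Inserting Lemma~\ref{l:split} in \eqref{e:weak} gives
\begin{equation}\label{e:decomp}
y(t)=e^{(t-s)A}y_0+\cE a(t)+w(t),
\end{equation}
where
\[
a(t)=\int_s^te^{-(t-r)m}g(r)\,dr,\qquad\langle w(t),v\rangle=\int_0^T\big(g(t-r),\rho_v(r)\big)_\Gamma\,dr .
\]
By \eqref{e:rho} and the continuity of translations in $L^2$,
\begin{equation}\label{e:w}
w\in C([s,T],Y)\quad\text{and}\quad\sup_t\|w(t)\|_Y\lesssim\|g\|_{L^2(s,T;U)}\qquad\text{if }\theta\ge\tfrac13 .
\end{equation}

\subsection{The static field of an optimal control}
Optimality enters through the next lemma, which holds for all $\theta\in[0,1/2)$.

\begin{lemma}\label{l:charge}
Let $p\in Z_s$ and $g=-\alpha^{-1}K_sp$. If $a(T)\in\cX$, then $a\in C([s,T],\cX)$ and, uniformly in $s$,
\[
\sup_t\|a(t)\|_\cX\lesssim\|a(T)\|_\cX+\|p\|_Y .
\]
\end{lemma}

\begin{proof}
Put $\zeta=\gamma\Pi_0p\in\Ht{-1/2}$ and $\psi_t=\int_s^te^{-(t+T-2r)m}\,dr$. We claim that
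\begin{equation}\label{e:a}
a(t)=-\alpha^{-1}\psi_t\Lambda^{-2\theta}\zeta+b(t),\qquad\|b\|_{C([s,T],\Ht{1/2})}\lesssim\|p\|_Y .
\end{equation}
For $p\in V$, Lemma~\ref{l:split} gives this identity with
\[
b(t)=-\frac1\alpha\int_s^te^{-(t-r)m}\Big([\Lambda^{-2\theta},e^{-(T-r)m}]\zeta+\Lambda^{-2\theta}\rho_p(T-r)\Big)dr .
\]
The commutator term is bounded by Lemma~\ref{l:comm}. In the other term we integrate by parts in $r$ and use the second bound in \eqref{e:rho}. This proves \eqref{e:a} for $p\in V$, and by density for $p\in Z_s$.

Eliminating $\zeta$ between the times $t$ and $T$, we find
\[
a(t)=\frac{\psi_t}{\psi_T}\big(a(T)-b(T)\big)+b(t).
\]
We have $\psi_T\gtrsim T-s$ and $\|\psi_t\|_{W^{1,\infty}}\lesssim T-s$. So $t\mapsto\psi_t/\psi_T$ is continuous into $W^{1,\infty}$, with a bound independent of $s$. The conclusion follows from Lemma~\ref{l:comm}.
\end{proof}

\begin{proof}[Proof of S6 in case {\rm(a)}]
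Let $y_0\in Y$. The optimal control has the form required in Lemma~\ref{l:charge}, with $p=\hat y(T)$, and $\alpha\|\hat g\|^2+\|p\|_Y^2\le\|y_0\|_Y^2$. By \eqref{e:decomp} at $t=T$ and \eqref{e:w}, we have $a(T)\in\cX$ and $\|a(T)\|_\cX\lesssim\|y_0\|_Y$. Lemma~\ref{l:charge} and \eqref{e:decomp} now give \eqref{e:FE}, with $\|\hat y(t)\|_Y\lesssim\|y_0\|_Y$ uniformly in $s$ and $t$.
\end{proof}

\begin{proof}[Failure of admissibility in cases {\rm(a)} and {\rm(b)}]
Since $U$ grows as $\theta$ decreases, we may assume $1/3\le\theta<1/2$. Take $s=0$, $y_0=0$ and $g(t)=e^{(T-t)m}g_0$ with $g_0\in U$. By \eqref{e:decomp} and \eqref{e:w}, $y(T)\in Y$ only if $g_0\in\cX$. Suppose that $U\subset\cX$. The closed graph theorem and the choice $v=(\nabla\phi,0)$ would then give
\[
|\nabla_\Gamma\phi|_{-\theta}\lesssim\|\nabla\phi\|_{L^2(\Omega)},\qquad\phi\in H^2(\Omega).
\]
In a boundary chart in which $\Omega$ is $\{x_3>0\}$, take $\phi=\chi(x)e^{k(ix_1-x_3)}$ with a fixed cutoff $\chi$. The right side is $O(k^{1/2})$. The left side is at least $|\nabla_\Gamma\phi|_0^2/|\nabla_\Gamma\phi|_\theta\gtrsim k^{1-\theta}$. For large $k$ this is a contradiction.
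\end{proof}

\section{The optimal state in a non-conducting ball}\label{s:ball}

Let $\Omega$ be the unit ball, let $\ve,\mu$ be scalar and radial, and let $\sigma=0$ and $\theta<1/2$. We recall the classical separation of variables. Let $\mathsf Y$ run through a real orthonormal basis of the spherical harmonics of degrees $\ell\ge1$. Put $L=\ell(\ell+1)$ and $X=L^{-1/2}\nu\times\nabla_\Gamma\mathsf Y$. Then $\Lambda X=\Lambda_\ell X$ with $\Lambda_\ell=\sqrt{1+L}$. The problem
\begin{equation}\label{e:SL}
-(\mu^{-1}u')'+L\mu^{-1}r^{-2}u=\omega^2\ve u\quad(0<r<1),\qquad u'(1)=0,
\end{equation}
with form domain $\{u:u',u/r\in L^2(0,1)\}$, has simple eigenvalues $\omega_j^2$, where $0<\omega_1<\omega_2<\cdots$. Normalize the eigenfunctions by $\int_0^1\ve u_j^2\,dr=1$ and $u_j(1)>0$. With $e_j=r^{-1}u_jX$ and $\omega_{-j}=-\omega_j$, the orthonormal fields
\[
\varphi_{\pm j}=2^{-1/2}\big(e_j,\ \pm i(\omega_j\mu)^{-1}\curl e_j\big)
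\]
satisfy $A_0\varphi_j=i\omega_j\varphi_j$ and $\gamma\varphi_j=\beta_jX$, where $\beta_j=u_{|j|}(1)/\sqrt2$. We call their closed span the \emph{sector} of $X$. The space $Y$ is the orthogonal sum of $Y_0$, of all sectors, and of the transverse magnetic subspace $Y_{\mathrm{TM}}$. The traces of elements of $Y_0$ and of eigenfunctions in $Y_{\mathrm{TM}}$ are surface gradients, so they are orthogonal to every $X$.

In each sector, Proposition~\ref{p:trace} gives
\begin{equation}\label{e:cluster}
\sum_{|\omega_j-\tau|\le1}\beta_j^2\lesssim\ell^{2/3},\qquad\tau\in\R .
\end{equation}
Set $b_j=\Lambda_\ell^{-\theta}\beta_j$, $c_j(t)=\langle y(t),\varphi_j\rangle$ and $\mathsf g(t)=(g(t),\Lambda_\ell^{-\theta}X)_U$. Then $c_j'=i\omega_jc_j+b_j\mathsf g$. Since $T$ is arbitrary, we take $s=0$.

For the optimal pair, let $d=(d_j)$ be the coefficients of $e^{-TA_0}p$ in the sector. Proposition~\ref{p:open} gives
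\begin{equation}\label{e:sector}
\mathsf g(t)=-\frac1\alpha\sum_kb_kd_ke^{i\omega_kt},\qquad e^{-i\omega_jt}c_j(t)=c_j(0)-\frac1\alpha(W_td)_j ,
\end{equation}
and
\begin{equation}\label{e:gram}
c(0)=d+\frac1\alpha W_Td,\qquad\text{where}\quad(W_t)_{jk}=b_jb_k\int_0^te^{i(\omega_k-\omega_j)r}\,dr .
\end{equation}
By \eqref{e:direct}, in a fixed sector the series converges in $L^2(0,T)$, and $W_t$ is bounded, non-negative and strongly continuous in $t$. Norms of sequences are square-sum norms.

\subsection{The homogeneous ball}

\begin{lemma}\label{l:hilbert}
Let $\ve=\mu=1$. The matrix with entries $\mathcal K_{jk}=\beta_j/(\omega_j-\omega_k)$ for $j\ne k$, and zero diagonal, is bounded uniformly in $\ell$.
\end{lemma}

\begin{proof}
Solutions of \eqref{e:SL} satisfy $\big[r(u'^2+(\omega^2-L/r^2)u^2)-uu'\big]'=2\omega^2u^2$. Integration over $(0,1)$ gives
\begin{equation}\label{e:beta}
\beta_j^{-2}=1-L/\omega_j^2 .
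\end{equation}
The numbers $\omega_j$, $j\ge1$, are the positive critical points of $\mathcal J(r)=\sqrt r\,J_{\ell+1/2}(r)$, which solves $\mathcal J''+(1-L/r^2)\mathcal J=0$. On $[\omega_j,\omega_{j+1}]$ the coefficient lies between $\beta_j^{-2}$ and $\beta_{j+1}^{-2}$, and $\mathcal J$ has exactly one zero. Sturm comparison on each side of this zero yields
\[
\pi\beta_{j+1}\le\omega_{j+1}-\omega_j\le\pi\beta_j .
\]
By \eqref{e:cluster}, $\beta_j^3\lesssim\ell$. Hence $0\le\beta_{j+1}^{-2}-\beta_j^{-2}\le2\pi\beta_j/\ell\lesssim\beta_j^{-2}$, so $\beta_{j+1}\asymp\beta_j$. Put $x_j=|\omega_j|-\sqrt L$. By \eqref{e:beta}, $x_1\ge\ell/(2\beta_1^2)\gtrsim\beta_1$. It follows that the distance $\delta_j$ from $\omega_j$ to the other frequencies satisfies $\delta_j\gtrsim\beta_j$. It also follows that, for a small fixed $c>0$, the intervals $I_j=(x_j-c\beta_j,x_j)$, $j\ge1$, are disjoint subsets of $(0,\infty)$.

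The inequality of Montgomery and Vaughan \cite[Theorem 2]{MV} states that
\[
\Big|\sum_{j\ne k}\frac{a_j\bar a_k}{\omega_j-\omega_k}\Big|\le\frac{3\pi}2\sum_j\frac{|a_j|^2}{\delta_j}.
\]
So the antisymmetric matrix $\mathcal K^0_{jk}=\sqrt{\beta_j\beta_k}/(\omega_j-\omega_k)$ is uniformly bounded.

It remains to treat $\mathcal K-\mathcal K^0$. By \eqref{e:beta}, $1\le\beta_j/\beta_k\le(x_k/x_j)^{1/2}$ whenever $x_j\le x_k$. Also $|\omega_j-\omega_k|\ge|x_j-x_k|$, and $(t^{1/4}-1)/(t-1)\le t^{-3/4}$ for $t>1$. Hence
\[
|\mathcal K_{jk}-\mathcal K^0_{jk}|\le\sqrt{\beta_j\beta_k}\;\mathsf k(x_j,x_k),\qquad\mathsf k(x,x')=\min(x,x')^{-1/4}\max(x,x')^{-3/4}.
\]
The kernel $\mathsf k$ defines a bounded operator on $L^2(0,\infty)$, by Schur's test with $x^{-1/2}$, and it decreases in each variable. Apply this bound to the functions $\sum_{j\ge1}|a_{\pm j}|\beta_j^{-1/2}\mathbf 1_{I_j}$. It follows that $\mathcal K-\mathcal K^0$ is uniformly bounded.
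\end{proof}

\begin{proof}[Proof of S6 in case {\rm(b)}]
We treat the three parts of $\hat y$ in turn.

First, $\Pi_0\hat y(t)=\Pi_0y_0+\cE a(t)$ with $a(t)=\int_0^t\hat g$. Since $\hat y(T)\in Y$, we have $a(T)\in\cX$. By Lemma~\ref{l:charge}, $\Pi_0\hat y\in C([0,T],Y)$.

Second, for a cluster in $Y_{\mathrm{TM}}$ all the numbers $E_j$ in \eqref{e:rellich2} vanish, so $|\gamma z|_0\lesssim\|z\|_Y$. Therefore \eqref{e:direct} holds on $Y_{\mathrm{TM}}$ with the norm $|\cdot|_0$. As in \eqref{e:w}, the component of $\hat y$ in $Y_{\mathrm{TM}}$ belongs to $C([0,T],Y)$.

Third, fix a sector and let $\mathsf b=\operatorname{diag}(b_j)$. The entries of $W_t-t\mathsf b^2$ are
\[
i\Lambda_\ell^{-\theta}\big(e^{i(\omega_k-\omega_j)t}-1\big)\mathcal K_{jk}b_k .
\]
By Lemma~\ref{l:hilbert}, uniformly in $\ell$ and $t$,
\[
\|W_td-t\mathsf b^2d\|\lesssim\|\mathsf bd\|\le\|\mathsf b^2d\|^{1/2}\|d\|^{1/2}.
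\]
Taking $t=T$ and using Young's inequality, we get $\|\mathsf b^2d\|\lesssim\|W_Td\|+\|d\|$, with a constant that depends on $T$. The right side is $O(\|c(0)\|)$ by \eqref{e:gram}, since $W_T\ge0$. Hence $\|W_td\|\lesssim\|c(0)\|$, and $\sup_t\|c(t)\|\lesssim\|c(0)\|$ uniformly over the sectors. The sum of the sector components therefore converges in $C([0,T],Y)$.
\end{proof}

Together with Proposition~\ref{p:consequences}, this completes the proof of S6.

\subsection{A layered ball}
The preceding proof relies on the large gaps between the frequencies of grazing modes. To prove S7 we construct a medium in which two such frequencies nearly coincide, for infinitely many $\ell$. The mechanism is the small eigenvalue splitting of a double well; compare \cite{Harrell}.

Take $\mu=\min(2,1/r)$. Use the variable $x=\int_r^1\mu$, which ranges over $[0,x_*]$ with $x_*=1+\log2$, and let $\ve=\varrho(x)\mu$. Then \eqref{e:SL} becomes
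\begin{equation}\label{e:SLx}
-u''+L\mathsf wu=\omega^2\varrho u,\qquad u'(0)=0,\qquad\mathsf w(x)=\max\big(1,(x_*-x)^{-2}\big).
\end{equation}
The normalization is $\int\varrho u_j^2\,dx=1$, and now $\beta_j=u_{|j|}(0)/\sqrt2$. Let $\cM$ be the set of functions $\varrho$ with Lipschitz constant at most $C_1$ such that $1/2<\varrho\le\varrho(0)<3/2$.

\begin{lemma}\label{l:wells}
There are absolute constants $C_0,C_1$ with the following property. Let $\varrho\in\cM$ be constant near $0$, and let $\eta>0$. For all large $\ell$ there is $\tilde\varrho\in\cM$, with $\|\tilde\varrho-\varrho\|_\infty<\eta$, for which
\begin{equation}\label{e:spectral}
\frac1{C_0}<(\omega_2-\omega_1)\log\ell<C_0,\qquad\min(\omega_3-\omega_1,\ \beta_1,\ \beta_2)>\frac{\ell^{1/3}}{C_0}.
\end{equation}
\end{lemma}

\begin{proof}
{\bf a.} \emph{Construction.}
Let $\varrho$ be constant on $[0,a]$, where $0<a<\log2$. Define $\delta$, $D$, $\omega$ and a new variable $\xi$ by
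\[
\delta=\ell^{-2/3},\qquad e^{2D}=\ell^{1/3}\log\ell,\qquad\omega^2\varrho(0)=L-\delta^{-2},\qquad\xi=x/\delta .
\]
A dot denotes $d/d\xi$. We have $L\mathsf w-\omega^2\varrho\ge\delta^{-2}$, with equality on $[0,a]$. Let $\psi$ be the solution of $\psi''=(L\mathsf w-\omega^2\varrho)\psi$ in the form domain with $\psi(0)=1$. It is positive and decreasing on $[0,x_*)$, and it vanishes at $x_*$.

The function $v_1=-\dot\psi/\psi$ satisfies $\dot v_1\le v_1^2-1$. It follows that $v_1\ge1$: otherwise $v_1$ would stay below $1$ from some point on, and $\psi$ could not vanish at $x_*$. For $\xi\le a/\delta$ we have $\dot v_1=v_1^2-1$. So on this interval either $v_1=1$, or $v_1=\coth(\xi_*-\xi)$ with $\xi_*>a/\delta$. Thus the $C^2$ norm of $v_1-1$ on $[0,2D+3]$ tends to $0$ as $\ell\to\infty$.

Fix a smooth, odd, non-decreasing function $\mathsf s$ with $\mathsf s=1$ on $[1,\infty)$ and $\dot{\mathsf s}\le\dot{\mathsf s}(0)$. Fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put
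\[
v(\xi)=\mathsf s(\xi)-\mathsf s(\xi-D)+\mathsf s(\xi-2D)+\chi(\xi-2D)\big(v_1(\xi)-1\big).
\]
Let $\mathsf q=1-v^2+\dot v$ on $[0,2D+3]$. This function vanishes on $[2D+2,2D+3]$, and we extend it by zero. For large $\ell$, its $C^1$ norm is bounded by an absolute constant, and $\mathsf q\le1+\dot{\mathsf s}(0)=\mathsf q(0)$. Define
\[
\tilde\varrho(x)=\varrho(x)+(\omega\delta)^{-2}\mathsf q(x/\delta),\qquad u=\exp\Big(-\int_0^\xi v\Big).
\]
The perturbation of $\varrho$ is supported in $[0,a]$ and is $O(\ell^{-2/3})$. Since $\omega^{-2}\delta^{-3}\le2$, its Lipschitz constant is bounded by an absolute constant, which we take as $C_1$. So $\tilde\varrho\in\cM$ for large $\ell$.

The function $u$ is positive and solves \eqref{e:SLx} with $\tilde\varrho$ in place of $\varrho$. For $\xi\ge2D+2$ it is a multiple of $\psi$, so it lies in the form domain. Hence $u$ is the ground state, and $\omega_1=\omega\asymp\ell$.

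\smallskip\noindent{\bf b.} \emph{The next two eigenvalues.}
Write elements of the form domain as $uf$, and let $d\mathsf m=\tilde\varrho u^2d\xi$. By the ground state substitution, the numbers $\kappa_j=\delta^2(\omega_j^2-\omega_1^2)$ are the min-max values of
\[
\int u^2|\dot f|^2\,d\xi\Big/\int|f|^2\,d\mathsf m .
\]
Let $I_0=[0,D]$, $I_1=[D,x_*/\delta)$, $\xi_0=0$ and $\xi_1=2D$. By construction, $u\asymp e^{-\min(\xi,2D-\xi)}$ on $[0,2D]$. Moreover, $u(\xi)\lesssim e^{-|\xi-\xi'|}u(\xi')$ whenever $\xi\in I_i$ and $\xi'$ lies between $\xi_i$ and $\xi$. All these constants are absolute. In particular $\mathsf m(I_i)\asymp1$, and for $\xi\in I_i$
\[
u(\xi)|f(\xi)-f(\xi_i)|\lesssim\int e^{-|\xi-\xi'|}\,|u\dot f|(\xi')\,d\xi' .
\]
Young's convolution inequality gives
\begin{equation}\label{e:poincare}
\sum_{i=0,1}\int_{I_i}|f-f(\xi_i)|^2\,d\mathsf m\lesssim\int u^2|\dot f|^2\,d\xi .
\end{equation}
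Imposing the two conditions $f(\xi_0)=f(\xi_1)=0$, we see that $\kappa_3\gtrsim1$. Testing with the span of $1$ and a function that rises from $0$ to $1$ on $[D-1,D]$, we see that $\kappa_2\lesssim e^{-2D}$.

Let $f_2$ be the second eigenfunction, so that $\int f_2\,d\mathsf m=0$, normalized by $\int f_2^2\,d\mathsf m=1$. By \eqref{e:poincare}, $f_2$ is within $O(e^{-D})$ in $L^2(\mathsf m)$ of the step function with values $f_2(\xi_i)$ on $I_i$. So these two values have opposite signs and moduli $\asymp1$. Consequently
\[
1\lesssim|f_2(\xi_1)-f_2(\xi_0)|^2\le\kappa_2\int_0^{2D}u^{-2}\,d\xi\lesssim\kappa_2e^{2D}.
\]
Thus $\omega_2-\omega_1\asymp\ell^{1/3}e^{-2D}=1/\log\ell$ and $\omega_3-\omega_1\gtrsim\ell^{1/3}$. Returning to the variable $x$, we also get $\beta_1,\beta_2\asymp\delta^{-1/2}=\ell^{1/3}$.
\end{proof}

\begin{proof}[Proof of S7]
{\bf a.} \emph{The medium.}
For fixed $\ell$, the eigenvalues of \eqref{e:SLx} are simple. So they, and the normalized eigenfunctions in the form norm, depend continuously on $\varrho$ in the supremum norm. Hence \eqref{e:spectral} is an open condition on $\varrho$.

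Start from $\varrho_0=1$, $\eta_0=1/4$ and $\ell_0=1$. Given $\varrho_{k-1}$, apply Lemma~\ref{l:wells} with $\eta=\eta_{k-1}/4$ and some $\ell_k>\max(\ell_{k-1},e^k)$. Put $\varrho_k=\min(\tilde\varrho,\tilde\varrho(0)-\eta')$ with $\eta'>0$ small. Then $\varrho_k\in\cM$ is constant near $0$, lies within $\eta_{k-1}/2$ of $\varrho_{k-1}$, and satisfies \eqref{e:spectral} for $\ell_k$. Choose $\eta_k\le\eta_{k-1}/2$ so that this condition holds on the closed ball of radius $\eta_k$ about $\varrho_k$. These balls are nested. Their common point $\varrho=\lim\varrho_k$ is Lipschitz, is at least $3/4$, and satisfies \eqref{e:spectral} for every $\ell_k$. We take $\ve=\varrho\mu$.

\smallskip\noindent{\bf b.} \emph{One sector.}
Fix $\theta<1/3$, $T$ and $\alpha$, and take one sector of degree $\ell=\ell_k$. Put $M_k=\ell^{1/3-\theta}$ and $\Delta=\omega_2-\omega_1\asymp1/\log\ell$. By \eqref{e:cluster} and \eqref{e:spectral}, $b_1,b_2\asymp M_k$. Let
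\[
\mathsf g(t)=e^{i\omega_1t}\phi(t),\qquad\phi(t)=\frac1{i\Delta}\Big(e^{i\Delta t}-\frac1T\int_0^Te^{i\Delta r}\,dr\Big).
\]
Then $\int_0^T\phi=0$, and $\phi\to t-T/2$ in $C^1[0,T]$ as $k\to\infty$. The function $\mathsf g$ has the form in \eqref{e:sector}, with only $d_1,d_2$ non-zero and $\|d\|\lesssim(M_k\Delta)^{-1}$. Let $y_0^{(k)}$ be the element of the sector given by \eqref{e:gram}, that is,
\[
c_j(0)=d_j-b_j\int_0^Te^{i(\omega_1-\omega_j)t}\phi(t)\,dt .
\]
The integral vanishes for $j=1$ and is $O(\Delta)$ for $j=2$. For every other $j$ it is $O(|\omega_j-\omega_1|^{-1})$, and $|\omega_j-\omega_1|\gtrsim\ell^{1/3}$. Summing with the help of \eqref{e:cluster}, we obtain
\[
\|y_0^{(k)}\|_Y\lesssim(M_k\Delta)^{-1}+M_k\Delta+M_k\ell^{-1/6}\lesssim M_k/\log\ell_k\le M_k/k .
\]
By Proposition~\ref{p:open}, $\mathsf g\,\Lambda_\ell^{-\theta}X$ is the optimal control for $y_0^{(k)}$, and the optimal state stays in the sector. For fixed $t\in(0,T)$ and all large $k$,
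\[
|c_1(t)|=\Big|d_1+b_1\int_0^t\phi\,dr\Big|\gtrsim M_k\,t(T-t).
\]

\smallskip\noindent{\bf c.} \emph{Superposition.}
The orthogonal series $y_0=\sum_kM_k^{-1}y_0^{(k)}$ converges in $Y$. Since $\Phi(t,0)\in\cL(Y,V')$, the optimal state for $y_0$ is the corresponding sum of optimal states. Fix $t\in(0,T)$. By step b, the coefficient of $\hat y(t)$ along the field $\varphi_1$ of the $k$-th sector does not tend to zero as $k\to\infty$. These fields are orthonormal, so $\hat y(t)\notin Y$.
\end{proof}

\end{document}
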